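# A SHORT PROOF THAT DISJUNCTIONS GENERATE ALL CUTS FOR 0–1 MIXED INTEGER PROGRAMS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Nemhauser and Wolsey that every valid inequality for a nonempty mixed 0–1 set can be generated recursively by disjunctions on single variables. The proof is an induction on the number of points of a fixed finite set that violate the inequality, and it uses neither duality nor convex hulls. When the variables are nonnegative and the upper bounds are among the constraint rows, we also give a short proof of their superadditive representation of these inequalities.

*Key words:* Cutting planes, disjunctive inequalities, superadditive functions, 0–1 mixed integer programs.

## 1. Introduction

Nemhauser and Wolsey [11, Theorem 9] proved that one disjunctive rule, applied recursively, yields every valid inequality for a nonempty mixed 0–1 set. They deduced a representation of these inequalities by superadditive functions [11, Theorem 11]. Rules of this kind go back to Balas [2] and Blair [6]. In this paper we give simpler proofs of both theorems.

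We know of three earlier routes to the first theorem. The proof in [11] attaches a penalized inequality to each of the $2^n$ vectors in $\{0,1\}^n$, finds one penalty that makes all of them valid for the relaxation, and removes the penalty terms by backward induction. The second route is Balas's sequential convexification [3, 4]; see [1, 8] for recent related work. It needs an identity for the faces of a convex hull, the polyhedrality of the intermediate hulls, and duality to put the cuts in the required form. The third, developed for pure 0–1 problems by Dash [9] and by Basu, Conforti, Di Summa and Jiang [5], converts a branch-and-bound proof into a cutting plane proof by rotating inequalities that are valid on faces.

Our proof has no subproblems, no intermediate hulls and no family of inequalities to be constructed in advance. For a polytope, the whole argument is as follows. A vertex that violates a valid inequality has a fractional coordinate $x_k$. Subtracting a large multiple of $x_k$, or of $1-x_k$, from the left-hand side repairs this violation and creates no other. By induction both new inequalities can be generated, and the rule then gives the original one.

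The subtraction of these terms is taken from [11], and it is also the rotation of [5, Corollary 3.4]. Our contribution is the induction on violated points, which we have not found in the literature. For the second theorem we use the same composition of functions as [11], written in a form that makes its properties immediate.

## 2. Disjunctive inequalities and derivations

Let

$$P=\{(x,y)\in\mathbb R^n\times\mathbb R^p:\ Ax+Gy\le b\}$$

be a polyhedron whose constraints include $0\le x\le 1$, and let $T=P\cap(\mathbb Z^n\times\mathbb R^p)$. The data need not be rational, and $P$ may be unbounded or have no vertices. We write an inequality $\pi x+\mu y\le\pi_0$ as $f\le 0$, where $f(x,y)=\pi x+\mu y-\pi_0$.

*$\mathscr D$-method* [11]. If $\alpha,\beta\ge0$ and the inequalities

$$f-\alpha x_k\le 0,\qquad f-\beta(1-x_k)\le 0$$

are valid for the current polyhedron, add $f\le0$ to its constraints.

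Inequalities that are valid for $P$, or are obtained from $P$ by finitely many such steps, are *$\mathscr D$-inequalities*. The definition in [11] also allows the right-hand side to be increased at the end, which we will not need.

It is convenient to record the steps in a binary tree. A *derivation* of $f\le 0$ is either

(a) a single node labelled $f$, where $f\le0$ is valid for $P$, or

(b) a root labelled $f$, joined to derivations of $f_0\le0$ and $f_1\le 0$, where for some $k$ and some $\omega>0$

$$f_0=f-\omega x_k,\qquad f_1=f-\omega(1-x_k).\tag{1}$$

Taken from the leaves to the root, each interior node is a step of the $\mathscr D$-method with $\alpha=\beta=\omega$. Hence an inequality that has a derivation is a $\mathscr D$-inequality.

## 3. Generating all valid inequalities

We need a finite set on which to test inequalities. If $P$ is bounded, its vertices will do. The general case is a standard polyhedral fact, which corresponds to the reduction to extreme points in [11, Proposition 8]. We prove it from first principles.

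**Proposition 1.** *If $T\ne\emptyset$, there is a finite set $V\subseteq P$ such that every inequality valid for both $T$ and $V$ is valid for $P$.*

**Proof.** For $z\in P$, let $I(z)$ be the set of constraints that are tight at $z$. Form $V$ by choosing one point of $P$ for each of the finitely many sets $I(z)$.

Suppose $f\le0$ holds on $T\cup V$ but not on $P$. Choose $z\in P$ with $f(z)>0$ and $|I(z)|$ as large as possible. Take $v\in V$ with $I(v)=I(z)$, and let $r=z-v$. Along the half-line $z+\lambda r$, $\lambda\ge0$, the function $f$ increases strictly and the constraints in $I(z)$ stay tight. The half-line cannot leave $P$, since its last point in $P$ would have $f>0$ and an additional tight constraint. So $(A,G)r\le0$, and the $x$-part of $r$ is zero because $x$ is bounded on $P$. Thus for any $w\in T$, the points $w+\lambda r$, $\lambda\geq 0$, lie in $T$. But $f(w+\lambda r)\to\infty$, a contradiction. □

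Fix a set $V$ with this property, and let $V(f)=\{v\in V: f(v)>0\}$. We can now prove the main theorem.

**Theorem 2.** *If $T\ne\emptyset$, every valid inequality $f\le0$ for $T$ has a derivation, and hence is a $\mathscr D$-inequality.*

**Proof.** We use induction on $|V(f)|$. If $V(f)=\emptyset$, then $f\le0$ is valid for $P$ by Proposition 1.

Otherwise take $v\in V(f)$. Since $v\notin T$, we have $0<x_k<1$ at $v$ for some $k$. Define $f_0,f_1$ by (1), with $\omega>0$ so large that $f_0(v)\le0$ and $f_1(v)\le0$. For $i=0,1$ we have $f_i\le f$ on $P$, so $f_i\le0$ is valid for $T$ and $V(f_i)\subseteq V(f)\setminus\{v\}$. By induction both inequalities have derivations, and therefore so does $f\le 0$. □

The derivation in [11] has depth $n$ and uses $2^n-1$ steps. Taking $\omega$ larger in the proof above recovers these bounds and adds a second bound on the number of steps.

**Corollary 3.** *If $T\neq\emptyset$, every valid inequality $f\le 0$ for $T$ has a derivation of depth at most $n$ with at most $\min\{|V(f)|,\,2^n-1\}$ steps. In particular, if $P$ is bounded, the number of steps need not exceed the number of vertices that the inequality cuts off.*

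**Proof.** At each step take $\omega$ so large that $f_0\le0$ at all points of $V$ with $x_k>0$, and $f_1\le0$ at all points of $V$ with $x_k<1$. Then

$$V(f_0)\subseteq V(f)\cap\{x_k=0\},\qquad V(f_1)\subseteq V(f)\cap\{x_k=1\}.$$

These two sets are disjoint and omit $v$. By induction, the number of steps is at most $1+|V(f_0)|+|V(f_1)|\le|V(f)|$.

Below this node, no violating point of $V$ has $x_k$ fractional, so $k$ is not chosen again. Hence the depth is at most $n$, and there are at most $2^n-1$ interior nodes. □

The count is analogous to bounding a branch-and-bound tree by the number of fractional vertices; compare the simulation results in [5, 9].

## 4. Superadditive inequalities

Now let

$$P^+=\{(x,y)\in\mathbb R^n_+\times\mathbb R^p_+:\ Ax+Gy\le b\},\qquad T^+=P^+\cap(\mathbb Z^n\times\mathbb R^p).$$

We assume that the bounds $x\le1$ are among the $m$ rows of $Ax+Gy\le b$, as they are in the example of [11]. Theorem 2 applies to $P^+$ once the sign restrictions are listed as constraints. The columns of $A$ and $G$ are denoted by $a_j$ and $g_j$.

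A function $F$ is *superadditive* if $F(0)=0$ and $F(d)+F(d')\le F(d+d')$ for all $d,d'$. Suppose $F:\mathbb R^m\to\mathbb R$ is superadditive and nondecreasing, and that $\bar F(d)=\lim_{\lambda\downarrow0}F(\lambda d)/\lambda$ exists and is finite for all $d$. It is well known (see [10, 11]) that

$$\sum_{j=1}^n F(a_j)x_j+\sum_{j=1}^p\bar F(g_j)y_j\le F(b)\tag{2}$$

is then valid for $T^+$. Indeed, $F(d)\ge NF(d/N)$ for all positive integers $N$, so $F\ge\bar F$. As $\bar F$ is positively homogeneous, the left-hand side of (2) is at most $F(Ax+Gy)\le F(b)$ on $T^+$.

To represent the step (1), define for $\omega>0$

$$M_\omega(s,t)=\max_{q\in\mathbb Z}\ \min(s+q\omega,\ t-q\omega)=\tfrac12(s+t)-\tfrac12\operatorname{dist}(t-s,\,2\omega\mathbb Z).\tag{3}$$

The two expressions agree because $\min(s,t)=\frac12(s+t)-\frac12|t-s|$. The function $H_{1/2}$ of [11] equals $s+t-\operatorname{dist}(t-s,\mathbb Z)$, so $M_\omega(s,t)=\omega H_{1/2}(s/(2\omega),\,t/(2\omega))$.

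**Proposition 4.** (i) *$M_\omega$ is nondecreasing and superadditive.*

(ii) *$M_\omega(s,t)=\min(s,t)$ if $|t-s|\le\omega$.*

(iii) *$M_\omega(s-\omega,s+\omega)=s$.*

**Proof.** The first expression in (3) is nondecreasing, and the second is superadditive by the triangle inequality. The distance in (3) is $|t-s|$ in case (ii) and $0$ in case (iii). □

Let $\mathscr F$ be the smallest class of functions on $\mathbb R^m$ that contains the linear functions $d\mapsto ud$ with $u\ge0$, and contains $M_\omega(F_0,F_1)$ whenever it contains $F_0,F_1$ and $\omega>0$.

**Proposition 5.** *Every $F\in\mathscr F$ is nondecreasing and superadditive. Near the origin it coincides with a minimum of finitely many linear functions, and this minimum is $\bar F$. If $F=M_\omega(F_0,F_1)$ with $F_0,F_1\in\mathscr F$, then $\bar F=\min(\bar F_0,\bar F_1)$.*

**Proof.** The claims are clear for linear functions, so suppose they hold for $F_0,F_1$ and let $F=M_\omega(F_0,F_1)$. By Proposition 4(i), $F$ is nondecreasing, $F(0)=0$, and

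$$F(d)+F(d')\le M_\omega\big(F_0(d)+F_0(d'),\,F_1(d)+F_1(d')\big)\le F(d+d').$$

Near the origin $|F_1-F_0|\le\omega$, so $F=\min(F_0,F_1)$ there by Proposition 4(ii). This gives the remaining claims. □

**Theorem 6.** *Suppose $T^+\ne\emptyset$ and the bounds $x\le 1$ are among the rows of $Ax+Gy\le b$. For every valid inequality $\pi x+\mu y\le\pi_0$ for $T^+$ there is an $F\in\mathscr F$ such that*

$$F(a_j)\ge\pi_j\quad(1\le j\le n),\qquad \bar F(g_j)\ge\mu_j\quad(1\le j\le p),\qquad F(b)\le\pi_0.\tag{4}$$

*Thus the inequality is equal to or dominated by* (2).

**Proof.** We use induction on the derivation given by Theorem 2. If the inequality is valid for $P^+\neq\emptyset$, linear programming duality [12, Chapter 7] gives $u\ge0$ with $uA\ge\pi$, $uG\ge\mu$ and $ub\le\pi_0$. Take $F(d)=ud$.

Otherwise, with $e_k$ the $k$th unit vector, the two inequalities given by (1) are

$$(\pi-\omega e_k)x+\mu y\le\pi_0,\qquad(\pi+\omega e_k)x+\mu y\le\pi_0+\omega.$$

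Let $F_0,F_1\in\mathscr F$ satisfy (4) for these inequalities, and put $F=M_\omega(F_0,F_1)$. By Propositions 4 and 5,

$$\begin{aligned}
F(a_j)&\ge M_\omega(\pi_j,\pi_j)=\pi_j\qquad(j\ne k),\\
F(a_k)&\ge M_\omega(\pi_k-\omega,\pi_k+\omega)=\pi_k,\\
\bar F(g_j)&=\min(\bar F_0(g_j),\bar F_1(g_j))\ge\mu_j,\\
F(b)&\le M_\omega(\pi_0,\pi_0+\omega)=\pi_0.\qquad\square
\end{aligned}$$

As in [11], $F$ is built from nonnegative linear functions by finitely many scaled applications of $H_{1/2}$, and $\bar F$ is concave and piecewise linear.

**Example.** We take the example of [11]. The variables are nonnegative and the five rows are

$$y_1+y_2\le7,\quad y_1-5x_1\le0,\quad y_2-5x_2\le0,\quad x_1\le1,\quad x_2\le1.$$

The valid inequality $y_1+y_2-2x_1-2x_2\le3$ cuts off two vertices $(x_1,x_2,y_1,y_2)$, namely $v=(\frac25,1,2,5)$ and $v'=(1,\frac25,5,2)$. Starting with $v$, we take $k=1$ and $\omega=3$ and obtain

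$$y_1+y_2-5x_1-2x_2\le3,\qquad y_1+y_2+x_1-2x_2\le6.$$

The first is valid for $P^+$, with $u=(0,1,1,0,3)$. The second cuts off only the vertex $v'$. Taking $k=2$ and $\omega=3$ replaces it by

$$y_1+y_2+x_1-5x_2\le6,\qquad y_1+y_2+x_1+x_2\le9.$$

These are valid for $P^+$, with $u=(0,1,1,6,0)$ and $u=(1,0,0,1,1)$. So two steps suffice, in place of the three used in [11], and

$$F(d)=M_3\big(d_2+d_3+3d_5,\ M_3(d_2+d_3+6d_4,\ d_1+d_4+d_5)\big)$$

gives $F(a_1)=F(a_2)=-2$, $\bar F(g_1)=\bar F(g_2)=1$ and $F(b)=3$.

## 5. Conclusions

The induction in Theorem 2 works because $x_k$ and $1-x_k$ are nonnegative on $P$, so that the step (1) never creates a new violation. For a general integer variable, the two slacks of a disjunction can be negative on $P$. This is a real obstacle, since Cook, Kannan and Schrijver [7] showed that disjunctions alone do not generate all valid inequalities for general mixed integer programs.

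The proof does not give an efficient procedure. The set $V$ can be exponentially large, and by Dash's lower bound [9] some inequalities require exponentially many steps. It would be of interest to find classes of inequalities for which a good choice of $v$ and $k$ gives far fewer steps than the bound of Corollary 3.
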